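# Errors-in-variables models with two-way dependent measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the model
$$y=X_0\beta^*+\epsilon,\qquad X=X_0+W,$$
where only $y\in\mathbb R^n$ and $X\in\mathbb R^{n\times m}$ are observed, $\beta^*$ is $d$-sparse, and $X_0$ has independent subgaussian rows. Rudelson and Zhou estimated $\beta^*$ when the columns of $W$ are independent with a common unknown covariance $B$. They conjectured that errors with a separable covariance $C\otimes B$ can also be treated. We show that this is possible with both $B$ and $C$ unknown and unstructured, and without replicates.

Let $D$ be the Frobenius distance from $nB/\operatorname{tr}(B)$ to the identity. For bounded spectra, signal and noise levels of order one, and $d\log(em/d)\lesssim n\le m$, we prove that the minimax $\ell_2$ rate is
$$\min\Big\{1,\ \frac{\sqrt{d\log(em/d)}}{D}+\frac{n^2}{mD^2}\Big\}.$$
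It is attained in polynomial time. The term $n^2/(mD^2)$ is the price of not knowing $B$. When our procedure is started from the corrected Lasso, with high probability it does not increase the error, so the known $\ell_2$ guarantees for $C=I$ are retained.

## 1. Introduction

Matrix variate models describe data in which both rows and columns are correlated. Measurement errors are often of this kind. Recordings made at nearby times or sites share disturbances, and so do different variables recorded by one instrument. An $n\times m$ random matrix $W$ has the separable covariance $C\otimes B$ if $\operatorname{Cov}(W_{ij},W_{i'j'})=B_{ii'}C_{jj'}$.

We study sparse regression with such errors. The data are one pair $(y,X)$ with
$$y=X_0\beta^*+\epsilon,\qquad X=X_0+W, \tag{1.1}$$
where the rows of $X_0$ are independent with covariance $A$. Thus $\operatorname{vec}(X)$ has covariance $A\otimes I_n+C\otimes B$.

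Rudelson and Zhou [17] treat the case $C=I_m$, assuming that $\operatorname{tr}(A)$ is known. Write $\tau_B=\operatorname{tr}(B)/n$, and let $\sigma$ be the level of the noise $\epsilon$. For bounded spectra, their main result on the corrected Lasso [17, Theorems 3 and 6] reads
$$\|\hat\beta-\beta^*\|\lesssim\Big(\sigma+\sqrt{\tau_B+1/m}\,\|\beta^*\|\Big)\sqrt{\frac{d\log m}{n}}. \tag{1.2}$$
The extension to general $C$ is conjectured in [17, Section 1.4].

The difficulty is that $\mathbb E X^TX/n=A+\tau_BC$. For $C=I$, one unknown number separates this matrix from $A$. In general an unknown $m\times m$ matrix does. Subtracting $\tau_BI$ then leaves a bias $\tau_B(C-I)\beta^*$ in the estimating equation, and this bias does not decrease with $n$.

### 1.1. The model and the method

**The model.** Let $Z_1,Z_2$ be $n\times m$ matrices. Their entries are jointly independent, with mean zero, variance one and $\psi_2$ norm at most $K$. For positive semidefinite $A$, $B\neq0$ and $C\ne0$, let
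$$X_0=Z_1A^{1/2},\qquad W=B^{1/2}Z_2C^{1/2}. \tag{1.3}$$
A scalar can be moved between $B$ and $C$, so we normalize $\operatorname{tr}(C)=m$. As in [17], we assume $\operatorname{tr}(A)=m$. Put
$$H=B/\tau_B-I_n,\qquad D_B=\|H\|_F,\qquad k=d\log(em/d).$$
The number $D_B$ measures the correlation and heteroscedasticity of the errors across observations. It is of order $\sqrt n$ for an AR(1) covariance with a fixed nonzero parameter.

**The method.** For a fixed symmetric $n\times n$ matrix $M$,
$$\mathbb E X^TMX=\operatorname{tr}(M)A+\operatorname{tr}(MB)C,\qquad \mathbb E X^TMy=\operatorname{tr}(M)A\beta^*. \tag{1.4}$$
Any $M$ with $\operatorname{tr}(M)=1$ and $\operatorname{tr}(MB)=0$ therefore removes $C$. Such matrices exist exactly when $D_B>0$, and the one of least Frobenius norm is $I/n-H/D_B^2$. We estimate it as follows:
$$\hat B=\frac{XX^T}{m}-I_n,\quad \hat\tau=\frac{\operatorname{tr}(\hat B)}n,\quad \hat B_0=\hat B-\hat\tau I_n,\quad \hat M=\frac{I_n}{n}-\frac{\hat\tau\,\hat B_0}{\|\hat B_0\|_F^2}. \tag{1.5}$$
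We also write $\hat D=\|\hat B_0\|_F/\hat\tau$.

### 1.2. Gradient descent algorithm

Let $\kappa$ be the spectral bound in (A2) below, and let $s=\min(16\kappa^4d,m)$. The map $\mathcal H_s$ keeps $s$ entries of largest absolute value and sets the others to zero. Given a matrix $\Gamma$ and a vector $\gamma$, iterate
$$\beta^0=0,\qquad \beta^{t+1}=\mathcal H_s\big(\beta^t+\kappa^{-1}(\gamma-\Gamma\beta^t)\big).$$
Let $\mathsf{GD}(\Gamma,\gamma)$ be the output after $\lceil4\kappa^2\log(nm)\rceil$ steps. We use three inputs:
$$\hat\beta_0=\mathsf{GD}\Big(\frac{X^TX}n-\hat\tau I,\frac{X^Ty}n\Big),\quad \hat\beta_1=\mathsf{GD}(X^T\hat MX,X^T\hat My),\quad \hat\beta_2=\mathsf{GD}\Big(X^T\hat MX,\frac{X^Ty}n\Big).$$
The first uses the correction of [17]. The second and third are suited to high and low signal-to-noise ratios respectively.

The final estimator $\hat\beta$ starts from an arbitrary initial estimator $\tilde\beta$, for example $\hat\beta_0$ or the corrected Lasso. For constants $L_0,L_1,L_2$ depending only on $(\kappa,K)$, check whether
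$$L_0k\le n\le m,\qquad \hat\tau>0,\qquad \hat D^2\ge L_1\Big(k+\frac{n^2}{m\hat\tau^2}\Big). \tag{1.6}$$
If (1.6) fails, set $\hat\beta=\tilde\beta$. Otherwise let $\hat\delta=\sqrt k/\hat D$ and $\hat b=n^2/(m\hat\tau\hat D^2)$, and define
$$r_1=L_2\big(\sigma\hat\delta+(\sqrt{\hat\tau}\,\hat\delta+\hat b)\|\hat\beta_1\|\big),\qquad r_2=L_2\big(\sigma\sqrt{k/n}+(\hat\delta+\hat b)\|\hat\beta_2\|\big). \tag{1.7}$$
Project $\tilde\beta$ onto the Euclidean ball with center $\hat\beta_1$ and radius $r_1$. Then project the result onto the ball with center $\hat\beta_2$ and radius $r_2$. This gives $\hat\beta$.

### 1.3. Our contributions

Theorem 2 extends (1.2) to the model (1.3) with $C$ unknown. Theorem 3 shows that the resulting rate is minimax, with the correct dependence on $\tau_B$, $D_B$ and $\|C-I\|$. Theorem 4 removes the term involving $n^2/m$ when a rough pattern of the row dependence is known.

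Earlier high-dimensional methods need information on the covariance of the errors across covariates. The corrected Lasso [11], the conic estimator [3], its pivotal version [2] and CoCoLasso [5] take that covariance as known or separately estimated. The minimax lower bound of [3] concerns independent errors. The selector of [15] needs only a bound on the size of the errors, but its error bound does not vanish unless the errors do. The support recovery result of [4] assumes isotropic errors, and [17] assumes $C=I$. Separable errors were studied recently in [13], for a fixed number of covariates and a known covariate factor. To our knowledge, Theorem 2 is the first consistency result for (1.3) with $B$ and $C$ both unknown and unstructured.

Several ingredients come from earlier work.

- Moment conditions that cancel the error through its covariance across observations were introduced for panel data by Griliches and Hausman [8]; see also [18]. There one has many independent units, few covariates and prior restrictions on that covariance. Identification through heteroscedasticity [14] is a related idea.
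- Hard thresholding at an enlarged sparsity level was analyzed, also for corrected losses, in [9]. Lemma 1 is a version of that analysis.
- The projection step is in the spirit of Lepski's method [10].
- Efron [7] observed that row and column correlations in one data matrix can be mistaken for each other. Lemma 9 turns an effect of this kind into a minimax lower bound.

### 1.4. Discussion

In [17], dependence across observations is a nuisance. Here it is the source of identification. If $B=\tau I$ and the data are Gaussian, their law depends only on $A+\tau C$, $A\beta^*$ and the variance of the response. These do not determine $\beta^*$. If $D_B>0$, the error differs from the signal in that the signal has independent rows with a common covariance.

The matrix $\hat M$ is computed from the data that it weights. Sample splitting is not available, since neither the rows nor the columns of $X$ are independent. We therefore have to control a polynomial of degree four in $X$. Its bias is of the order that appears in our lower bound.

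**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle F,G\rangle=\operatorname{tr}(F^TG)$, and $a\wedge b=\min(a,b)$. Let $\mathcal U$ be the set of unit vectors in $\mathbb R^m$ with at most $2s$ nonzero entries. For a vector $g$ and a matrix $Q$, put
$$|g|_*=\max_{v\in\mathcal U}|v^Tg|,\qquad |Q|_*=\max_{v,w\in\mathcal U}|v^TQw|.$$
The constants $c$ and $L$, and those implied by $\lesssim$, depend only on $(\kappa,K)$.

## 2. Assumptions and preliminary results

**(A1)** $\operatorname{tr}(A)=m$.

**(A2)** For a known integer $\kappa\ge4$, we have $\lambda_{\min}(A)\ge1/\kappa$, and each of $\|A\|$, $\|C\|$, $\tau_B$ and $\|B\|/\tau_B$ is at most $\kappa$.

**(A3)** The vector $\beta^*$ has at most $d$ nonzero entries. The vector $\epsilon$ is independent of $(Z_1,Z_2)$ and has independent centered entries with $\psi_2$ norm at most $K\sigma$. The bounds $1\le d\le m$, $K$ and $\sigma>0$ are known.

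A normalization such as (A1) is needed, because $(A,B)$ and $(A+tC,B-tI)$ give the same covariance for $X$. Assumption (A2) implies $\|H\|\le\kappa$ and $D_B\le\kappa\sqrt n$. No bound on $\|\beta^*\|$ is used, and $\sigma$ enters the procedure only through (1.7).

The following deterministic lemma reduces the analysis to two deviation bounds.

**Lemma 1.** Assume (A2) and (A3). If $|\Gamma-A|_*\le1/(2\kappa)$, then
$$\|\mathsf{GD}(\Gamma,\gamma)-\beta^*\|\le8\kappa\,|\gamma-\Gamma\beta^*|_*+\frac{\|\beta^*\|}{nm}.$$

Sections 3 and 4 state the theorems. Section 5 states the lemmas on which they rest, and Sections 6–8 deduce the theorems. All lemmas are proved in the Appendix.

## 3. Main results on the statistical error

**Theorem 2 (Estimation with an unknown separable error covariance).** Consider (1.1) and (1.3) under (A1)–(A3). For suitable $L_0,L_1,L_2$, the following statements hold with probability at least $1-e^{-3k}\ge1-m^{-3}$.

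(i) For every initial estimator, $\|\hat\beta-\beta^*\|\le\|\tilde\beta-\beta^*\|$.

(ii) Suppose that
$$D_B^2\ge16L_1\Big(k+\frac{n^2}{m\tau_B^2}\Big). \tag{3.1}$$
Then, for every initial estimator,
$$\|\hat\beta-\beta^*\|\lesssim\sigma\sqrt{\frac kn}+\min\big\{\sigma+\sqrt{\tau_B}\|\beta^*\|,\ \|\beta^*\|\big\}\frac{\sqrt k}{D_B}+\|\beta^*\|\frac{n^2}{m\tau_BD_B^2}. \tag{3.2}$$

(iii) Suppose that $\tilde\beta=\hat\beta_0$, $n\ge L_0k$ and $\tau_B\|C-I\|\le1/(4\kappa)$. Then
$$\|\hat\beta-\beta^*\|\lesssim\Big(\sigma+\sqrt{\tau_B+1/m}\,\|\beta^*\|\Big)\sqrt{\frac kn}+\tau_B\|C-I\|\,\|\beta^*\|. \tag{3.3}$$

The main assertion is (ii), in which $C$ is restricted only by its trace and operator norm.

To state optimality, fix $R,\sigma,\tau,D>0$ and $\eta\ge0$. Consider Gaussian models, in which $Z_1,Z_2$ have standard normal entries and $\epsilon\sim N(0,\sigma_\epsilon^2I)$ with $0\le\sigma_\epsilon\le\sigma$. Let $\Theta$ consist of those that satisfy (A1)–(A3) with $\kappa=4$, $K=2$, and
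$$\|\beta^*\|\le R,\qquad \tau/2\le\tau_B\le2\tau,\qquad D_B\ge D,\qquad\|C-I\|\le\eta.$$
The case $\eta=0$ is the model of [17]. Define
$$\psi=\sigma\sqrt{\frac kn}+\min\Big\{\tau\eta R,\ \ (\sigma\wedge R)\frac{\sqrt k}{D}+\frac{R\,n^2}{m\tau D^2}\Big\}. \tag{3.4}$$

**Theorem 3 (Minimax rate).** There are absolute constants $c,c_0,L>0$ with the following property. Suppose that
$$d\ge2,\quad Lk\le n\le m,\quad 1/m\le\tau\le1,\quad \eta\le1,\quad D\le c_0\sqrt n,\quad \sigma\ge\sqrt\tau R.$$

(a) Every estimator $\check\beta$ satisfies
$$\sup_\Theta\mathbb P\big(\|\check\beta-\beta^*\|\ge c(R\wedge\psi)\big)\ge1/4.$$

(b) If $\psi\le cR$, then $\hat\beta$, started from $\hat\beta_0$, has error at most $L\psi$ with probability at least $1-e^{-3k}$, uniformly over $\Theta$. If $\psi>cR$, the zero estimator has error at most $R\lesssim R\wedge\psi$.

(c) If $B$ is revealed to the statistician, the minimax rate is $R\wedge\psi$ with the term $Rn^2/(m\tau D^2)$ deleted from (3.4).

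### 3.1. Discussions

1. *Comparison with (1.2).* Suppose $D_B\asymp\sqrt n$. The first two terms of (3.2) are then no larger in order than the right side of (1.2), although $C$ is now unknown.

2. *The corrected Lasso as initial estimator.* Every model with $A$ positive definite satisfies (A2) for some $\kappa$, and part (i) has no sample size condition. Starting from the corrected Lasso therefore preserves the $\ell_2$ bounds of [17] with their explicit constants. The failure probability increases by at most $m^{-3}$.

3. *Two thresholds.* Let $\tau,\sigma,R,\eta$ be of order one, within the range of Theorem 3. Uniform consistency is possible if and only if $D^2\gg k+n^2/m$. For $D\asymp\sqrt n$, the minimax rate is $\sqrt{k/n}+n/m$. It agrees with the rate for $C=I$ exactly when $m\gtrsim n^{3/2}/\sqrt k$. Covariates outside the support help, because they carry information about $B$.

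4. *Other losses.* The vector $\mathcal H_d(\hat\beta)-\beta^*$ is $2d$-sparse and has norm at most $2\|\hat\beta-\beta^*\|$. For $1\le q\le2$, its $\ell_q$ norm thus obeys (3.2) and (3.3) multiplied by $d^{1/q-1/2}$.

## 4. Improved bounds when a dependence pattern is known

One often knows which observations are neighbors, without knowing $B$. Let $P\ne0$ be a known symmetric $n\times n$ matrix with $\operatorname{tr}(P)=0$ and $\|P\|_F^2\ge k\|P\|^2$. Put
$$D_P=\frac{|\langle P,H\rangle|}{\|P\|_F},\qquad \hat M_P=\frac{I_n}n-\frac{\hat\tau P}{\langle P,\hat B\rangle}.$$
Define $\hat\beta_{P,1}$ and $\hat\beta_{P,2}$ like $\hat\beta_1$ and $\hat\beta_2$, with $\hat M_P$ in place of $\hat M$.

**Theorem 4.** Assume (A1)–(A3) and $D_P^2\ge Lk\big(1+1/(m\tau_B^2)\big)$ for a large enough $L$. With probability at least $1-e^{-3k}$,
$$\|\hat\beta_{P,1}-\beta^*\|\lesssim\Big(\sigma+\sqrt{\tau_B+1/m}\,\|\beta^*\|\Big)\frac{\sqrt k}{D_P},\qquad \|\hat\beta_{P,2}-\beta^*\|\lesssim\sigma\sqrt{\frac kn}+\|\beta^*\|\frac{\sqrt k}{D_P}.$$

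For example, let $B$ be a stationary covariance with lag-one correlation $\rho$, and let $P$ be the adjacency matrix of the path. Then $D_P=|\rho|\sqrt{2(n-1)}$. For fixed $\rho\neq0$ and fixed $\tau_B$, the bound (1.2) therefore holds for every $C$ allowed by (A2), as soon as $n\gtrsim k$.

## 5. Proof of theorems

### 5.1. Stochastic error terms

In this subsection we assume (A1)–(A3) and $n\ge L_0k$, with $L_0$ large. Here, in Sections 6–7 and in Appendices C–D, we abbreviate
$$\tau=\tau_B,\qquad D=D_B,\qquad R=\|\beta^*\|,\qquad N=n^2/m.$$
Let $Y_1=X_0$ and $Y_2=W/\sqrt\tau$, so that
$$X=Y_1+\sqrt\tau\,Y_2,\qquad y-X\beta^*=\epsilon-\sqrt\tau\,Y_2\beta^*. \tag{5.1}$$
Since $\mathbb E XX^T=m(I+B)$, the matrix $\Delta=\hat B-B$ is centered. Its traceless part is $\Delta_0=\Delta-(\hat\tau-\tau)I$, and $\hat B_0=\tau H+\Delta_0$.

The phrase "with high probability" means that the failure probability can be made any prescribed constant multiple of $e^{-3k}$ by adjusting the constants. A bounded number of such events may therefore be intersected.

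**Lemma 5.** Let $F$ be a fixed symmetric $n\times n$ matrix, and let $\nu(F)=\|F\|_F\sqrt k+\|F\|k$. With high probability, for $a,b\in\{1,2\}$,
$$|Y_a^TFY_b-\mathbb EY_a^TFY_b|_*\lesssim\nu(F),\qquad |Y_a^TF\epsilon|_*\lesssim\sigma\nu(F),\qquad|\langle F,\Delta\rangle|\lesssim\frac{\nu(F)}{\sqrt m}.$$
In particular, $|\hat\tau-\tau|\lesssim\sqrt{k/(nm)}$. If $n\le m$, then also $\|\Delta\|\lesssim\sqrt{n/m}$ with high probability.

The next lemma treats weights with a fixed direction and an inexact scale.

**Lemma 6.** Let $P$ be as in Section 4, scaled so that $\langle P,H\rangle=\|P\|_F^2=D_P^2$. Put $M_\zeta=I/n-(1+\zeta)P/D_P^2$. With high probability, simultaneously for all $|\zeta|\le1$,
$$|X^TM_\zeta X-A|_*\lesssim\frac{\sqrt k}{D_P}+\tau|\zeta|,\qquad |X^TM_\zeta(y-X\beta^*)|_*\lesssim(\sigma+\sqrt\tau R)\frac{\sqrt k}{D_P}+\tau|\zeta|R.$$

The effect of estimating the direction from the same data is controlled by the following lemma.

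**Lemma 7.** Suppose $n\le m$. With high probability, for $a,b\in\{1,2\}$,
$$|Y_a^T\Delta_0Y_b|_*\lesssim N+\sqrt{Nk},\qquad |Y_a^T\Delta_0\epsilon|_*\lesssim\sigma\sqrt{Nk}.$$

The operator norm of $\Delta_0$ alone would bound the first quantity by $\sqrt{nN}$, which is too large for (3.2).

### 5.2. Outline for proof of Theorem 3

The lower bound comes from two lemmas. Both assume the conditions of Theorem 3.

**Lemma 8.** There is a diagonal matrix $B$ with the following property. For every estimator, there is a model in $\Theta$ with this $B$ under which, with probability at least $1/2$, the error is at least
$$c\min\{R,\sigma\sqrt{k/n}\}+c\min\{\tau\eta R,(\sigma\wedge R)\sqrt k/D\}.$$

**Lemma 9.** For every estimator, there is a model in $\Theta$ under which, with probability at least $1/4$, the error is at least
$$c\min\Big\{\tau\eta R,\ \frac{Rn^2}{m\tau D^2}\Big\}.$$

Lemma 9 rests on the following observation. Let $g\in\mathbb R^n$ and $h\in\mathbb R^m$ be independent standard Gaussian vectors. Given $h$, the matrix $gh^T$ has independent rows and can belong to $X_0$. Given $g$, it has independent columns and can belong to $W$. We move many such terms from the signal to the error. This changes $\beta^*$ but hardly changes the law of the data.

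## 6. Proof of Theorem 2

If $n<L_0k$, then (1.6) fails and (i) is trivial. Also, for large $L_1$, condition (3.1) implies $L_0k\le n\le m$, because $D^2\le\kappa^2n$ and $\tau\le\kappa$. We may thus assume $n\ge L_0k$. We work on the events of Lemma 5 for $F=I$ and $F=H$, of Lemma 7 if $n\le m$, and of Lemma 6 for $P=H$ if $D^2\ge\kappa^2k$.

**Step 1: the test (1.6).** Suppose $n\le m$. The bound on $\|\Delta\|$ gives
$$\big|\|\hat B_0\|_F-\tau D\big|\le\|\Delta_0\|_F\lesssim\sqrt N,\qquad|\hat\tau-\tau|\lesssim\sqrt{N/n}. \tag{6.1}$$
Assume that (1.6) or (3.1) holds. Then one of $\|\hat B_0\|_F^2$ and $\tau^2D^2$ is at least $L_1N$. For large $L_1$, the first bound in (6.1) gives $\|\hat B_0\|_F/(\tau D)\in[1/2,2]$. The second bound and $D\le\kappa\sqrt n$ then give $\hat\tau/\tau\in[1/2,2]$. Consequently (3.1) implies (1.6), and (1.6) implies
$$\delta^2+u\le\frac{16}{L_1},\qquad\text{where}\quad\delta=\frac{\sqrt k}{D},\quad u=\frac{N}{\tau^2D^2}. \tag{6.2}$$
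If (1.6) fails, there is nothing to prove in (i) or (ii). In Steps 2 and 3 we assume that it holds. Then $\hat\delta\asymp\delta$ and $\hat b\asymp\tau u$. The implied constants in these steps do not depend on $L_1$, once $L_1$ is large.

**Step 2: deviation bounds.** Define $\zeta$ by $\hat\tau/\|\hat B_0\|_F^2=(1+\zeta)/(\tau D^2)$. With $P=H$ in Lemma 6,
$$\hat M=M_\zeta-\frac{1+\zeta}{\tau D^2}\Delta_0,\qquad 1+\zeta=\frac{\hat\tau}{\tau}\Big(1+\frac{2\langle H,\Delta\rangle}{\tau D^2}+\frac{\|\Delta_0\|_F^2}{\tau^2D^2}\Big)^{-1}. \tag{6.3}$$
By (6.2), $\nu(H)\lesssim D\sqrt k$. Lemma 5 therefore gives
$$\frac{|\hat\tau-\tau|}{\tau}+\frac{|\langle H,\Delta\rangle|}{\tau D^2}\lesssim\frac{\sqrt{k/m}}{\tau D}=\frac{\sqrt{uk}}{n}\lesssim\delta.$$
Together with (6.1), this shows that $|\zeta|\lesssim\delta+u$. In particular $|\zeta|\le1$ for large $L_1$.

Apply Lemma 6 to the first term of $\hat M$ in (6.3), and Lemma 7 with (5.1) to the second. Since $N/(\tau D^2)=\tau u$ and $\sqrt{Nk}/(\tau D^2)=\sqrt u\,\delta\le\delta$, the matrix $\hat\Gamma=X^T\hat MX$ satisfies
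$$|\hat\Gamma-A|_*\lesssim\delta+\tau u,\qquad |X^T\hat My-\hat\Gamma\beta^*|_*\lesssim\sigma\delta+(\sqrt\tau\,\delta+\tau u)R. \tag{6.4}$$
Lemma 5 also gives
$$|X^Ty/n-A\beta^*|_*\lesssim(\sigma+R)\sqrt{k/n}. \tag{6.5}$$
Combining this with the first bound in (6.4) and $\sqrt{k/n}\le\kappa\delta$, we get
$$|X^Ty/n-\hat\Gamma\beta^*|_*\lesssim\sigma\sqrt{k/n}+(\delta+\tau u)R. \tag{6.6}$$

**Step 3: the two balls.** For large $L_1$, (6.2) and (6.4) give $|\hat\Gamma-A|_*\le1/(2\kappa)$, so Lemma 1 applies. Its term $R/(nm)$ is absorbed in $\tau uR$, because $\tau u\gtrsim n/m$.

Write (1.7) as $r_j=L_2(\lambda_j+\mu_j\|\hat\beta_j\|)$, and let $\varepsilon_j=\|\hat\beta_j-\beta^*\|$. By (6.4) and (6.6), we can choose $L_2$ so that
$$\varepsilon_j\le\tfrac12L_2(\lambda_j+\mu_jR),\qquad j=1,2.$$
Since $\mu_j\lesssim L_1^{-1/2}$, we can then choose $L_1$ so that $L_2\mu_j\le1$. Using $\big|R-\|\hat\beta_j\|\big|\le\varepsilon_j$, we obtain
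$$\varepsilon_j\le\tfrac12r_j+\tfrac12\varepsilon_j,\qquad r_j\le L_2(\lambda_j+\mu_jR)+\varepsilon_j\lesssim\lambda_j+\mu_jR.$$
The first inequality shows that both balls contain $\beta^*$. Hence neither projection increases the distance to $\beta^*$, which proves (i). After the $j$th projection this distance is at most $2r_j$. Thus $\|\hat\beta-\beta^*\|\le2\min(r_1,r_2)$, which gives (3.2).

**Step 4: the estimator $\hat\beta_0$.** For $\hat\Gamma_0=X^TX/n-\hat\tau I$ we have
$$\hat\Gamma_0-A=(X^TX/n-A-\tau C)+\tau(C-I)+(\tau-\hat\tau)I,$$
$$X^Ty/n-\hat\Gamma_0\beta^*=X^T\epsilon/n-(X^TW/n-\tau C)\beta^*-\tau(C-I)\beta^*+(\hat\tau-\tau)\beta^*.$$
Under the conditions of (iii), Lemma 5 gives
$$|\hat\Gamma_0-A|_*\le\tau\|C-I\|+L\sqrt{k/n}\le1/(2\kappa).$$
It also bounds the $|\cdot|_*$ norm of the second expression by a multiple of the right side of (3.3). Lemma 1 and part (i) now give (iii). ∎

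## 7. Proof of Theorem 4

Since $D_P\le D\le\kappa\sqrt n$, the hypothesis implies $n\ge L_0k$. Multiplying $P$ by a nonzero scalar changes neither $D_P$ nor $\hat M_P$, so we scale $P$ as in Lemma 6. Then $\langle P,\hat B\rangle=\tau D_P^2+\langle P,\Delta\rangle$, and $\hat M_P=M_\zeta$ with
$$1+\zeta=\frac{\hat\tau}{\tau}\Big(1+\frac{\langle P,\Delta\rangle}{\tau D_P^2}\Big)^{-1}.$$
We have $\nu(P)\le2D_P\sqrt k$. Lemma 5 gives $|\zeta|\lesssim\sqrt{k/m}/(\tau D_P)$, so $|\zeta|\le1$ for large $L$. By Lemma 6,
$$|X^T\hat M_PX-A|_*\lesssim\frac{\sqrt k}{D_P},\qquad|X^T\hat M_P(y-X\beta^*)|_*\lesssim\big(\sigma+\sqrt{\tau+1/m}\,R\big)\frac{\sqrt k}{D_P}.$$
For large $L$, Lemma 1 applies and gives the bound for $\hat\beta_{P,1}$. The bound for $\hat\beta_{P,2}$ follows in the same way from the first inequality and (6.5). ∎

## 8. Proof of Theorem 3

The larger of the bounds in Lemmas 8 and 9 is at least a constant times $R\wedge\psi$. This proves (a). Lemma 8 alone proves the lower bound in (c).

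For (b), let $\psi_1$ and $\psi_2$ be the first and second entries of the minimum in (3.4). Fix a small absolute constant $c'$, and note that $\sigma\wedge R\ge\sqrt\tau R$.

- If $\psi_2\le c'\psi_1$, then $\sqrt k/D\le c'\sqrt\tau$ and $n^2/(m\tau^2D^2)\le c'$. Hence (3.1) holds throughout $\Theta$, and (3.2) is $O(\psi)$.
- If $\psi_2>c'\psi_1$, then $c'\tau\eta R\le\psi\le cR$. For $c$ small enough, Theorem 2(iii) applies throughout $\Theta$, and (3.3) is $O(\psi)$.

For the upper bound in (c), repeat this argument with $\psi_2=(\sigma\wedge R)\sqrt k/D$. In the first case, $D^2\ge k/(c'^2\tau)$. Since $1/m\le\tau\le1$, Theorem 4 applies with $P=H$. Use $\hat\beta_{P,1}$ if $\sigma\le R$, and $\hat\beta_{P,2}$ otherwise. The second case is unchanged. ∎

## 9. Conclusion

Dependence of the measurement errors across observations can replace knowledge of their covariance across covariates. We have given a polynomial-time estimator that uses this fact, and lower bounds that match its rate.

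Some questions remain. We have not optimized the dependence of (3.2) on $\kappa$. The upper bounds hold for all $\sigma$, but the matching lower bound assumes $n\le m$ and $\sigma\ge\sqrt\tau R$. It also treats the variance of $\epsilon$ as known only through an upper bound, as in [17]. We do not determine the optimal rate when that variance is known exactly or is much smaller than $\tau R^2$.

## Appendix A. Some auxiliary results

Let $\xi$ have independent centered entries with $\psi_2$ norm at most $K$, and let $g$ be a standard Gaussian vector of the same dimension.

**Theorem 10 (Hanson–Wright inequality [16]).** For every square matrix $Q$ and $t>0$, with probability at least $1-2e^{-t}$,
$$|\xi^TQ\xi-\mathbb E\xi^TQ\xi|\lesssim\|Q\|_F\sqrt t+\|Q\|t.$$
Consequently the $L_p$ norm of the left side is $O(\|Q\|_F\sqrt p+\|Q\|p)$ for $p\ge2$.

Let $T$ be a tensor of order $j$, and let $\mathcal J$ be a partition of $\{1,\dots,j\}$. Grouping the indices of $T$ by the blocks of $\mathcal J$ gives a multilinear form on $|\mathcal J|$ Euclidean spaces. Denote its norm by $\|T\|_{\mathcal J}$. For $j=1$ this is the Euclidean norm.

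**Theorem 11 (Adamczak and Wolff [1, Theorems 1.3 and 1.4]).** For a polynomial $f$ of degree at most four and $p\ge2$, let
$$\mathcal S_p(f,\xi)=\sum_{j=1}^4\sum_{\mathcal J}p^{|\mathcal J|/2}\,\|\mathbb E\nabla^jf(\xi)\|_{\mathcal J},$$
where $\mathcal J$ runs over the partitions of $\{1,\dots,j\}$. Then
$$\|f(\xi)-\mathbb Ef(\xi)\|_{L_p}\lesssim\mathcal S_p(f,\xi),\qquad \mathcal S_p(f,g)\lesssim\|f(g)-\mathbb Ef(g)\|_{L_p}.$$

We also use four standard facts.

**(F1) Nets.** Take a $1/4$-net of size at most $9^{s'}$ in the unit sphere of each coordinate subspace of dimension $s'=\min(2s,m)$. The union $\mathcal N$ has $\log|\mathcal N|\lesssim k$. Restricting the maxima that define $|\cdot|_*$ to $\mathcal N$ loses at most a factor of two.

**(F2) Gaussian matrices** [6, Theorem II.13]. Let $G$ be an $n\times j$ standard Gaussian matrix with $j\ge n$. With probability at least $1-2e^{-n/2}$, its singular values lie within $2\sqrt n$ of $\sqrt j$. In that case $\|GG^T-jI\|\le8\sqrt{nj}$.

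**(F3) Total variation.** For $\Sigma\succ0$ and $\Sigma'\succeq0$,
$$\operatorname{TV}\big(N(\mu,\Sigma),N(\mu,\Sigma')\big)\le2\|\Sigma'-\Sigma\|_F/\lambda_{\min}(\Sigma).$$
This is trivial if the right side is at least one. Otherwise it follows from Pinsker's inequality and $x-\log(1+x)\le x^2$ for $|x|\le1/2$.

**(F4) Packing** [12, Lemma 4.10]. Let $m'\ge4d'\ge4$. There is a subset of $\{0,1\}^{m'}$ whose elements have $d'$ ones and pairwise Hamming distances at least $d'/2$, and whose log-cardinality is at least $0.233\,d'\log(m'/d')$.

## Appendix B. Proof of Lemma 1

Let $z=\beta^t+\kappa^{-1}(\gamma-\Gamma\beta^t)$. Let $J$ be the set of $s$ retained coordinates, $S$ the support of $\beta^*$, $T=J\cup S$, and $r=|S\setminus J|\le d$.

We have $|J\setminus S|\ge s-d+r$. No entry of $z$ on $S\setminus J$ exceeds an entry on $J\setminus S$ in absolute value. Hence, if $r>0$,
$$\|z_{S\setminus J}\|^2\le\frac r{s-d+r}\|z_{J\setminus S}\|^2\le\frac ds\|(z-\beta^*)_T\|^2.$$
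If $r>0$, then also $s<m$, so that $d/s=1/(16\kappa^4)$. Since $\beta^{t+1}-\beta^*=(z-\beta^*)_T-z_{S\setminus J}$, in all cases
$$\|\beta^{t+1}-\beta^*\|\le\Big(1+\frac1{4\kappa^2}\Big)\|(z-\beta^*)_T\|.$$

Now
$$z-\beta^*=(I-\Gamma/\kappa)(\beta^t-\beta^*)+(\gamma-\Gamma\beta^*)/\kappa,\qquad\|I-A/\kappa\|\le1-\kappa^{-2}.$$
Both $T$ and the support of $\beta^t-\beta^*$ have at most $2s$ elements. Therefore
$$\|(z-\beta^*)_T\|\le\Big(1-\frac1{2\kappa^2}\Big)\|\beta^t-\beta^*\|+\frac1\kappa|\gamma-\Gamma\beta^*|_*.$$
Combining the two bounds gives
$$\|\beta^{t+1}-\beta^*\|\le\Big(1-\frac1{4\kappa^2}\Big)\|\beta^t-\beta^*\|+\frac2\kappa|\gamma-\Gamma\beta^*|_*.$$
Iterating proves the lemma. ∎

## Appendix C. Proof of Lemmas 5 and 6

Write $Y_a=\Phi_aZ_a\Psi_a$, where
$$\Phi_1=I,\quad\Psi_1=A^{1/2},\quad\Phi_2=(I+H)^{1/2},\quad\Psi_2=C^{1/2}.$$
All four matrices have norm at most $\sqrt\kappa$.

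*Proof of Lemma 5.* Let $\xi$ list the entries of $Z_1$, $Z_2$ and $\epsilon/\sigma$. For a unit vector $v$, each of $Y_av$, $\epsilon/\sigma$ and $\operatorname{vec}(X)$ is the image of $\xi$ under a linear map of norm $O(1)$.

For unit $v,w$, the variables $(Y_av)^TF(Y_bw)$ and $(Y_av)^TF\epsilon/\sigma$ are thus quadratic forms in $\xi$. Their matrices have Frobenius norm $O(\|F\|_F)$ and operator norm $O(\|F\|)$. The second variable is centered. Theorem 10 with $t=Lk$ and a union bound over the net of (F1) give the first two claims.

Next, $m\langle F,\Delta\rangle$ is the centered version of $\operatorname{vec}(X)^T(I_m\otimes F)\operatorname{vec}(X)$. With probability at least $1-2e^{-t}$,
$$|\langle F,\Delta\rangle|\lesssim\|F\|_F\sqrt{t/m}+\|F\|t/m.$$
Taking $t=Lk$ gives the third claim, and $F=I/n$ gives the bound on $\hat\tau-\tau$. For the last claim, take $t=Ln$ and $F=xx^T$, with $x$ ranging over a $1/4$-net of the unit sphere of $\mathbb R^n$ of size at most $9^n$. ∎

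*Proof of Lemma 6.* We have $\operatorname{tr}(M_\zeta)=1$ and $\operatorname{tr}(M_\zeta B)=-\zeta\tau$. For fixed $\zeta$, (1.4) gives
$$\mathbb EX^TM_\zeta X=A-\zeta\tau C,\qquad\mathbb EX^TM_\zeta(y-X\beta^*)=\zeta\tau C\beta^*.$$
The deviations from these means are linear combinations of the deviations for $F=I/n$ and $F=P/D_P^2$, with coefficients at most two in absolute value. Since $D_P\le\kappa\sqrt n$ and $\|P\|\sqrt k\le D_P$, both matrices have $\nu(F)\lesssim\sqrt k/D_P$. Apply Lemma 5 and (5.1). ∎

## Appendix D. Proof of Lemma 7

Fix $a,b$ and unit vectors $v,w$. Put $x=Y_av$, $z=Y_bw$, $v'=\Psi_av$ and $w'=\Psi_bw$. Let $\xi\in\mathbb R^{2nm}$ list the entries of $Z_1,Z_2$. Then
$$f(\xi):=x^T\Delta z=f_4(\xi)-f_2(\xi),\qquad f_4=\frac1m x^TXX^Tz,\qquad f_2=x^T(I+B)z,$$
where $f_j$ is a homogeneous polynomial of degree $j$. We claim that
$$\|f(\xi)\|_{L_p}\lesssim N+\sqrt{Np}\qquad\text{for }2\le p\le n. \tag{D.1}$$

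**Gaussian entries.** Let $\Pi$ be the orthogonal projection onto the span of $v'$ and $w'$. Let $X'$ be obtained from $X$ by replacing $Z_1,Z_2$ with $Z_1\Pi,Z_2\Pi$, and put $X''=X-X'$.

The variables $x,z,X'$ are functions of $(Z_1\Pi,Z_2\Pi)$, and $X''$ is independent of this pair. Put $\rho=\|Z_1\Pi\|_F+\|Z_2\Pi\|_F$. Then $\|x\|,\|z\|,\|X'\|\lesssim\rho$. Since $\Pi$ has rank at most two, $\|\rho\|_{L_{4p}}\lesssim\sqrt{n+p}\lesssim\sqrt n$. Decompose
$$mf=x^T(X'X'^T-\mathbb EX'X'^T)z+x^T(X'X''^T+X''X'^T)z+x^T(X''X''^T-\mathbb EX''X''^T)z.$$

The first term is $O(\rho^2(\rho^2+n))$. Now condition on $(Z_1\Pi,Z_2\Pi)$. The second term is a centered Gaussian variable with standard deviation $O(\rho^3)$. The third is a centered quadratic form, whose matrix has Frobenius norm $O(\rho^2\sqrt m)$ and operator norm $O(\rho^2)$. By Theorem 10,
$$m\|f\|_{L_p}\lesssim n^2+n^{3/2}\sqrt p+n(\sqrt{mp}+p)\lesssim n^2+n\sqrt{mp}.$$
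This proves (D.1) for Gaussian entries.

**General entries.** For $j\ge2$, the entries of $\nabla^jf$ are polynomials of degree at most two. Their expectations are therefore the same under $\xi$ and $g$. Theorem 11 and the Gaussian case give
$$\|f(\xi)\|_{L_p}\lesssim N+\sqrt{Np}+|\mathbb Ef(\xi)-\mathbb Ef(g)|+\sqrt p\,\|\mathbb E\nabla f(\xi)\|. \tag{D.2}$$
A monomial containing some variable to the first power has mean zero. Writing $e_\iota$ for the coordinate vectors of $\mathbb R^{2nm}$, we obtain
$$\mathbb Ef(\xi)-\mathbb Ef(g)=\sum_\iota(\mathbb E\xi_\iota^4-3)f_4(e_\iota),\qquad\mathbb E\nabla f(\xi)=\sum_\iota(\mathbb E\xi_\iota^3)\nabla f_4(e_\iota).$$

Suppose that $\iota$ indexes an entry in column $j$ of $Z_1$ or $Z_2$. At $\xi=e_\iota$ we have $\|X\|\lesssim1$, $\|x\|\lesssim|v'_j|$ and $\|z\|\lesssim|w'_j|$. Also, $X,x,z$ are linear maps of $\xi$ with norm $O(1)$. Each term in the product rule for $\nabla f_4$ leaves at least one of $x,z$ undifferentiated. Hence
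$$|f_4(e_\iota)|\lesssim\frac{|v_j'w_j'|}m,\qquad\|\nabla f_4(e_\iota)\|\lesssim\frac{|v'_j|+|w'_j|}m.$$
There are $2n$ such indices for each $j$. By the Cauchy–Schwarz inequality,
$$|\mathbb Ef(\xi)-\mathbb Ef(g)|\lesssim n/m\le N,\qquad\|\mathbb E\nabla f(\xi)\|\lesssim n/\sqrt m=\sqrt N.$$
Thus (D.2) implies (D.1).

**Uniform bounds.** Take $p=Lk$, which is at most $n$ when $L_0$ is large. Markov's inequality, (D.1) and (F1) give $|Y_a^T\Delta Y_b|_*\lesssim N+\sqrt{Nk}$ with high probability. Lemma 5 gives $|Y_a^TY_b|_*\lesssim n$, and so
$$|\hat\tau-\tau|\,|Y_a^TY_b|_*\lesssim\sqrt{nk/m}\le\sqrt{Nk}.$$
This proves the first assertion.

On the events of Lemma 5, every $v\in\mathcal U$ satisfies $\|\Delta_0Y_av\|\lesssim\sqrt{n/m}\,\sqrt n=\sqrt N$. Given $(Z_1,Z_2)$, the variable $v^TY_a^T\Delta_0\epsilon$ is then centered with $\psi_2$ norm $O(\sigma\sqrt N)$. A union bound over the net of (F1) proves the second assertion. ∎

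## Appendix E. Proof of Lemma 8

Let $B=\operatorname{diag}(b_i)$ with $b_i=\tau(1+h_i)$. Here $\lfloor n/2\rfloor$ of the $h_i$ equal $D/\sqrt{2\lfloor n/2\rfloor}$, the same number equal its negative, and any remaining one is zero. Then $\tau_B=\tau$ and $D_B=D$. For small $c_0$ we have $|h_i|\le1/2$.

Apply (F4) with $d'=d-1$ and $m'=m-1$. This gives a set $\Omega$ of $(d-1)$-sparse unit vectors orthogonal to $e_1$, with pairwise distances at least $1/\sqrt2$ and $\log|\Omega|\ge k/20$. Since $k\ge\log m$ and $m\ge L$, we may assume $k\ge80\log2$.

Suppose that laws $(\mathbb P_\omega)_{\omega\in\Omega}$ satisfy $\operatorname{KL}(\mathbb P_\omega,\mathbb Q)\le k/80$ for a single law $\mathbb Q$. By Fano's inequality, every estimator of $\omega$ then errs with probability at least $1/2$ for some $\omega$. We construct two such families, both with $\sigma_\epsilon=\sigma$.

**First family.** Take $A=C=I$ and $\beta_\omega=a\omega$, where $a=R\wedge\sigma\sqrt{k/(40n)}$. Even if $X_0$ is observed, the divergence from the model with $\beta^*=0$ is $na^2/(2\sigma^2)\le k/80$. The vectors $\beta_\omega$ are separated by $a/\sqrt2$.

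**Second family.** Put $F_\omega=e_1\omega^T+\omega e_1^T$, $r=R/2$ and
$$a=\min\Big\{\frac{\tau\eta}2,\ \frac{\sigma\wedge R}{13R}\cdot\frac{\sqrt k}D\Big\}.$$
Define
$$A_\omega=I-aF_\omega,\qquad C_\omega=I+\frac a\tau F_\omega,\qquad\beta_\omega=\frac{r(e_1+a\omega)}{1-a^2}.$$
These models lie in $\Theta$, because $\operatorname{tr}(F_\omega)=0$, $\|F_\omega\|=1$ and $a\le a/\tau\le\eta/2\le1/2$. Moreover $A_\omega\beta_\omega=re_1$.

The rows $(y_i,x_i)$ of the data are independent. We have $y_i\sim N(0,v)$ with $v=r^2/(1-a^2)+\sigma^2$, and
$$x_i\mid y_i\sim N\Big(\frac{ry_i}ve_1,\ \Sigma_i+ah_iF_\omega\Big),\qquad\Sigma_i=(1+b_i)I-\frac{r^2}ve_1e_1^T.$$
Let $\mathbb Q$ be the law obtained by deleting the terms $ah_iF_\omega$. It does not depend on $\omega$. Note that
$$(\Sigma_i)_{11}\ge\frac\tau2+\frac{\sigma^2}{r^2+\sigma^2}\ge\max\Big\{\frac\tau2,\frac{(\sigma\wedge R)^2}{2R^2}\Big\}.$$
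The matrix $ah_i\Sigma_i^{-1/2}F_\omega\Sigma_i^{-1/2}$ has eigenvalues $\pm\lambda_i$, and all its other eigenvalues are zero. Here $\lambda_i^2\le a^2h_i^2/(\Sigma_i)_{11}\le1/8$. Therefore
$$\operatorname{KL}(\mathbb P_\omega,\mathbb Q)=-\frac12\sum_i\log(1-\lambda_i^2)\le\sum_i\lambda_i^2\le\frac{2a^2D^2R^2}{(\sigma\wedge R)^2}\le\frac k{80}.$$
The vectors $\beta_\omega$ are separated by $ra/\sqrt2$.

An estimator of $\beta^*$ with error below half the separation identifies $\omega$. Using the family with the larger separation proves the lemma. ∎

## Appendix F. Proof of Lemma 9

We may assume $\eta>0$. Put $u=n^2/(m\tau^2D^2)$, and let $c_1$ be a small absolute constant. Let $\theta$ be the largest reciprocal of an integer with $\theta\le c_1(\eta\wedge u)$. Then $\theta\ge c_1(\eta\wedge u)/2$. Define the integers
$$\ell=\Big\lfloor\frac{mu}{1000\,\theta}\Big\rfloor,\qquad q=\ell/\theta.$$
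Since $D\le c_0\sqrt n$, they satisfy
$$\ell\ge\frac m{2000c_1},\qquad\ell\theta\le\frac{n^2}{1000\,\tau^2D^2},\qquad\sqrt{\frac n{\ell\theta}}\le45c_0\tau. \tag{F.1}$$
We call a quantity *small* if it can be made less than any prescribed absolute constant by decreasing $c_0,c_1$ and increasing $L$.

**Two priors.** Let $G=[G_1,G_2]$ be an $n\times q$ standard Gaussian matrix, where $G_1$ has $\ell$ columns. Put $S_j=G_jG_j^T$ and $S=S_1+S_2$. Let $V$ be an independent $(m-1)\times\ell$ standard Gaussian matrix, and put
$$a_V=1-\frac{\|V\|_F^2}{2\ell(m-1)}.$$

Under prior 0, take $\beta^*=Re_1$, $\sigma_\epsilon=0$, and
$$A=\operatorname{diag}\Big(1,\ a_VI+\frac{VV^T}{2\ell}\Big),\qquad C=I,\qquad B=B^{(0)}:=\tau I+\frac{S_2-(q-\ell)I}{2\ell}.$$

Under prior 1, take $\beta^*=Re_1/(1+\theta\tau)$, $\sigma_\epsilon^2=R^2\theta\tau/(1+\theta\tau)$, and
$$A=\operatorname{diag}\Big(1+\theta\tau,\ \Big(1-\frac{\theta\tau}{m-1}\Big)I\Big),\qquad C=\operatorname{diag}\Big(1-\theta,\ \Big(1+\frac\theta{m-1}\Big)I\Big),$$
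$$B=B^{(1)}:=\tau I+\frac{S-qI}{2\ell}.$$
The two values of $\beta^*$ are at distance at least $R\theta\tau/2$.

**The priors lie in $\Theta$ except with small probability.** The trace constraints hold exactly. Also $\|C-I\|\le\theta\le\eta$ and $\sigma_\epsilon^2\le\tau R^2\le\sigma^2$.

We have $\mathbb E|a_V-1/2|\le(2\ell(m-1))^{-1/2}$. By (F2), $\|V\|\le2\sqrt\ell$ except with small probability. Hence, except with small probability, the spectrum of $A$ lies in $[1/4,4]$. By (F2) and (F.1), again except with small probability,
$$\|B^{(j)}-\tau I\|\le4\sqrt{n/(\ell\theta)}\le\tau/2\quad(j=0,1),\qquad\tfrac q2I\preceq S\preceq2qI. \tag{F.2}$$

It remains to check that $D_B\ge D$. Consider an $n\times j$ standard Gaussian matrix with $j\in\{q-\ell,q\}$, so that $j\ge q/2$. Split its rows into halves $G'$ and $G''$. Except with small probability, $G'G'^T\succeq(j/2)I$. Given such a $G'$, the variable $2\|G'G''^T\|_F^2$ dominates $j\chi^2_{\lfloor n^2/4\rfloor}$.

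Except with small probability, the squared off-diagonal entries of $S_2$, and those of $S$, therefore sum to at least $n^2q/10$. By (F.1), under either prior,
$$\|B-\tau_BI\|_F\ge\frac n{\sqrt{40\,\ell\theta}}\ge5\tau D.$$
Together with (F.2), this gives $D_B\ge D$.

On the exceptional events, a covariance matrix that is not positive semidefinite is replaced by its positive part. These events contribute only small terms to the total variation distances below.

**The two laws of the data are close.** Put $z=Xe_1-y/R$, and let $X_-$ consist of the last $m-1$ columns of $X$. Under either prior, given the parameters, the variables $y,z,X_-$ are independent and $y\sim N(0,R^2I)$. The vector $z$ is centered Gaussian. Its covariance is $B^{(0)}$ under prior 0, and under prior 1 it is
$$\Sigma_S:=\theta\tau I+(1-\theta)B^{(1)}.$$
It suffices to compare the two laws of $(z,X_-)$.

*Step 1.* The parameters of prior 0 do not involve $G_1$. Under this prior we may thus write
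$$X_-=(a_VI+B^{(0)})^{1/2}Z+\frac{G_1V^T}{\sqrt{2\ell}},$$
with an independent standard Gaussian matrix $Z$. Replace $a_V$ by $1/2$. By (F3), applied given $(G,V)$, the cost in total variation is at most
$$4\sqrt{nm}\,\mathbb E|a_V-1/2|\lesssim\sqrt{n/\ell},$$
which is small. Now integrate over $V$. Given $G$, the columns of $X_-$ are independent of each other and of $z$. They are centered Gaussian with covariance
$$\tfrac12I+B^{(0)}+\frac{S_1}{2\ell}=I+B^{(1)}.$$

*Step 2.* Under prior 1, given $G$, the columns of $X_-$ are independent with covariance
$$I+B^{(1)}+\frac\theta{m-1}(B^{(1)}-\tau I).$$
By (F3) and (F.2), deleting the last term costs $O(\theta\sqrt{n/m})$. This is small because $n\le m$.

After these two changes, $X_-$ has the same conditional law given $(S,z)$ under both priors. It remains to compare the laws of $z$ given $S$.

*Step 3.* Let $U=\theta^{-1}S^{-1/2}S_1S^{-1/2}-I$. Direct substitution gives
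$$B^{(0)}=\Sigma_S-\frac1{2q}S^{1/2}US^{1/2}.$$
The matrix $S^{-1/2}G$ is uniformly distributed among $n\times q$ matrices with orthonormal rows, and it is independent of $S$. Hence $U$ is independent of $S$, and its law is invariant under orthogonal conjugation. Moreover, $\theta(1+U_{11})$ has the $\operatorname{Beta}(\ell/2,(q-\ell)/2)$ distribution, so $\mathbb EU_{11}^2\le2/\ell$.

By (F2) and (F.1), except with small probability,
$$\|U\|\le\frac2\ell\|S_1-\theta S\|\le32\sqrt{n/\ell}\le\tau/4.$$
Condition on the event $\{\|U\|\le\tau/4\}$. This has a small cost in total variation. It preserves the invariance of $U$ and its independence from $S$, and afterwards $\mathbb E|U_{11}|\lesssim\ell^{-1/2}$.

Fix $S$ with $\|B^{(1)}-\tau I\|\le\tau/2$ and $\|S\|\le2q$. Then $\Sigma_S\succeq(\tau/2)I$. By invariance, for every $x\in\mathbb R^n$,
$$\mathbb E_U\exp\Big(-\frac12x^TB^{(0)}x\Big)=\mathbb E_U\exp\Big(-\frac12x^T\Big(\Sigma_S-\frac{U_{11}}{2q}S\Big)x\Big).$$
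The left side is the characteristic function of $z$ given $S$ under prior 0. The law of $z$ given $S$ is therefore the mixture of $N(0,\Sigma_S-U_{11}S/(2q))$ over the scalar $U_{11}$. By (F3) and convexity, its distance from $N(0,\Sigma_S)$ is at most
$$\frac{4\sqrt n}{\tau}\,\mathbb E|U_{11}|\lesssim\frac1\tau\sqrt{\frac n\ell}\lesssim c_0.$$
Since $N(0,\Sigma_S)$ is the law of $z$ given $S$ under prior 1, the comparison is complete.

Finally, condition each prior on $\Theta$, and choose the constants so that all the small terms sum to at most $1/4$. The two laws of the data are then within $1/4$ in total variation. Every test between them has average error probability at least $3/8$. Hence, under some model in $\Theta$, any given estimator has error at least
$$\frac{R\theta\tau}4\gtrsim\tau R(\eta\wedge u)=\min\Big\{\tau\eta R,\frac{Rn^2}{m\tau D^2}\Big\}$$
with probability at least $1/4$. ∎
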